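# An Adaptive Projection-Type Decomposition Method with Nearly Optimal Cost for Each Lipschitz Monotone Component

Claude

*Autonomous unpublished manuscript*

*Abstract* We study solvable variational inequalities whose mapping is a sum of $p$ monotone, Lipschitz continuous components on $R^n$, such as the multiplier form of a linearly constrained problem. We ask how often each component must be evaluated to reduce the residual to $\mu$ times the initial distance from the solution set. Let $K_i$ be the polynomial degree that a Krylov method needs for this accuracy on the convex hull of $0$ and the numerical ranges of the Jacobians of the $i$th component. For every $\delta\in(0,1]$ we give a deterministic projection-type method that evaluates the $i$th component $O(K_i^{1+\delta})$ times, for all $i$ at once, with a constant depending only on $\delta$ and $p$. The method is given neither the numerical ranges nor any Lipschitz constant. In high dimension, every deterministic method needs $K_i-1$ evaluations in the worst case, even if the component is affine and stands alone. When Lipschitz constants $L_i$ are known and the numerical ranges lie in known sectors of half-angles $\theta_i$, a variant needs $O(1+(pL_i/\mu)^{\pi/(2\pi-2\theta_i)})$ evaluations, which is the optimal deterministic order for fixed $p$.

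**Keywords**: Optimization, variational inequality problems, decomposition method, degree of asymmetry, numerical range, oracle complexity

## 1. Introduction

Let $X$ and $Y$ be simple closed convex sets and let $f$ be a monotone mapping. Traffic and spatial price equilibria with linear constraints lead to the following problem: find $w^*\in X\times Y$ such that

$$\langle F(w^*),w-w^*\rangle\ge0\quad\forall w\in X\times Y,\qquad F(x,y)=\begin{pmatrix}f(x)-A^\top y\\ Ax-b\end{pmatrix}.\tag{1.1}$$

Projection-type alternating direction methods solve (1.1) using only values of $f$, products with $A$ and $A^\top$, and projections onto $X$ and $Y$. Han [1] treated cocoercive $f$. Sun [2] proved global convergence for monotone, Lipschitz continuous $f$. In the experiments of [2], the Lipschitz constant is estimated by a running maximum, and the test mapping is a sum of an affine term and a nonlinear term whose weight varies the degree of asymmetry.

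This raises a question that a convergence theorem does not answer. How often must each part of such a mapping be evaluated, given its own asymmetry, and can one method achieve all these numbers without being told anything about the parts?

We study this question for the more general problem

$$0\in T(w):=B(w)+f_1(w)+\dots+f_p(w),\qquad w\in R^n.\tag{1.2}$$

The coordinates are divided into blocks, and $B$ is a product of maximal monotone operators, one for each block. A *projection step* evaluates one resolvent of each factor, with arbitrary positive parameters. When the factors are normal cones, it consists of one projection per block.

Each $f_i$ is monotone and Lipschitz continuous on $R^n$ and satisfies $f_i=P_if_iP_i$. Here $P_i\neq0$ is the orthogonal projection onto the blocks that $f_i$ involves, and $P_i=I$ is always allowed. We fix weights $\nu_i>0$ with

$$\nu_1P_1+\dots+\nu_pP_p\preceq I,\tag{1.3}$$

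for example $\nu_i=1/p$. We assume that (1.2) has a solution. Given $\mu>0$ and a starting point $u$, the task is to find $w$ and $r$ with

$$r\in T(w),\qquad \|r\|\le\mu D,\qquad D:=\operatorname{dist}(u,T^{-1}(0)).\tag{1.4}$$

For one $L$-Lipschitz monotone component, $O(1+L/\mu)$ evaluations suffice [3,4], and this order is optimal [5]. Gradients are cheaper. Chen, Lan and Ouyang [6] accelerated a component that is known to be a gradient. The sliding methods of Lan and Ouyang [7] and of Kovalev and Borodich [8] give separate optimal counts, for gap-type criteria, to a bounded number of components. These methods distinguish two kinds of component, gradients and general monotone mappings, and must be told which is which.

For linear equations there is a much finer theory. The cost is governed by polynomial approximation on the spectrum or numerical range of the matrix [9,10]. GMRES adapts to that set automatically [11], and Manteuffel's method estimates it during the run [12]. Azizian et al. [13] and Bollapragada et al. [14] carried these ideas to nonlinear problems, but their guarantees are local.

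We show that this finer theory holds globally for (1.2), one component at a time, up to an arbitrarily small loss in the exponent. Let $K_i$ be the polynomial degree required for accuracy $\mu$ on the numerical range of $f_i$ (Definition 2.1).

- For each $\delta\in(0,1]$, Algorithm 2.1 achieves (1.4) with at most $C_\delta\,p\,(K_i/\nu_i)^{1+\delta}$ evaluations of each $f_i$. It uses no Lipschitz constant and no information on asymmetry (Theorem 2.1).
- Suppose that each $f_i$ has a known Lipschitz constant $L_i$ and numerical range in a known sector of half-angle $\theta_i$. Then Algorithm 2.2 needs at most $C(1+(L_i/(\nu_i\mu))^{\pi/(2\pi-2\theta_i)})$ evaluations of $f_i$, with $C$ absolute (Theorem 2.2).
- In high dimension, no deterministic method can guarantee fewer than $K_i-1$ evaluations, even for a single affine component and no constraints (Theorem 3.1).

Our main tool replaces a mapping by a sequence of mappings that have much smaller Lipschitz constants and are still monotone on average. For gradients this is the view of Nesterov's acceleration taken in [8], and we use it recursively as that paper does. Our mappings have no potential, so we obtain the required inequality by integrating over a surface spanned by the iterates.

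Several other ingredients are borrowed. Factored multipliers and exponential weights come from control theory [15,16], and extension problems for nonsymmetric operators are studied in [17]. We also use the relative error criterion of [18], the correction step of [19,2], and the idea of recursive regularization [20].

Section 2 presents the two algorithms and their analysis. Section 3 proves the lower bound and returns to (1.1). Section 4 states what remains open.

## 2. Algorithms and Convergence

Throughout, $C$ denotes absolute constants, and $C_\delta$ denotes constants that depend only on $\delta$. We count evaluations and projection steps, and assume exact arithmetic.

**Definition 2.1.** Let $g:R^n\to R^n$ be monotone and Lipschitz continuous.

(a) The *numerical range* $W(g)$ is the closed convex hull of $0$ and all numbers $\zeta^*g'(x)\zeta$, where $\zeta\in\mathbb C^n$ is a unit vector and $g$ is differentiable at $x$. It is a *region*, by which we mean a compact convex subset of the closed right half-plane that contains $0$ and is symmetric about the real axis.

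(b) For $\theta\in[0,\pi/2]$, $g$ is *$\theta$-sectorial* if $|\arg z|\le\theta$ for all nonzero $z\in W(g)$. We put $\alpha(\theta)=2-2\theta/\pi\in[1,2]$.

(c) For a region $\Omega$, $K(\Omega,\mu)$ is the least degree of a polynomial $q$ with $q(0)=0$, $q'(0)=1$ and $\max_\Omega|q|\le\mu$. We put $K_i=K(W(f_i),\mu)$.

Monotone Lipschitz gradients are $0$-sectorial, and every $g$ as above is $\pi/2$-sectorial. The norm of a matrix is at most twice its numerical radius, so $2\max_{z\in W(g)}|z|$ is a Lipschitz constant of $g$. The number $K(\Omega,\mu)$ is finite by Runge's theorem. The polynomials in (c) describe Krylov methods: on the equation $M(w-w^*)=0$, their residuals have the form $q(M)(u-w^*)$.

We begin with the inequality that takes the place of a potential. For a sequence $(\xi_k)_{k\in\mathbb Z}$, write $\hat\xi(\omega)=\sum_k\xi_ke^{-\mathrm ik\omega}$. For $0<\gamma\le1$ define

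$$\chi(\omega)=\mathrm i\omega\cos\theta+\sqrt{\gamma^2+\omega^2\sin^2\theta}+\gamma^2+\omega^2,\qquad Z(\omega)=\sum_{l\in\mathbb Z}\frac1{\chi(\omega+2\pi l)}.$$

The function $Z$ is $2\pi$-periodic and continuously differentiable. It satisfies $\operatorname{Re}Z>0$ and $Z(-\omega)=\overline{Z(\omega)}$.

**Lemma 2.1.** Let $g$ be $\theta$-sectorial with $g(0)=0$. Let $(\xi_k)$ be a square-summable sequence in $R^n$, and put $\Gamma_k=e^{\gamma k}g(e^{-\gamma k}\xi_k)$. Then

$$\int_{-\pi}^{\pi}\frac{\hat\Gamma^*\hat\xi}{Z}\,d\omega\ge0.\tag{2.1}$$

**Proof.** Mollifying $g$ and subtracting a constant preserve sectoriality and the Lipschitz bound, and $Z$ is continuous in $\theta$. We may therefore assume that $g$ is smooth and $\theta>0$.

Let $\mathcal F$ be the Fourier transform on the line. We first show that for $V\in H^1(R;R^n)$ and $\Gamma(t)=e^{\gamma t}g(e^{-\gamma t}V(t))$,

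$$\int_R\chi\,(\mathcal F\Gamma)^*\mathcal FV\,d\omega\ge0.\tag{2.2}$$

If a sequence of functions $V$ converges in $H^1$, the corresponding functions $\Gamma$ converge in $L^2$ and are bounded in $H^1$, so they converge weakly in $H^1$. Since $|\chi|\le C(1+\omega^2)$, it suffices to prove (2.2) when $\mathcal FV$ is smooth with compact support.

For $s\ge0$ put

$$U(t,s)=\frac1{2\pi}\int_Re^{(\mathrm i\omega-\gamma)t-\lambda(\omega)s}\,\mathcal FV(\omega)\,d\omega,\qquad
\lambda(\omega)=\frac{\gamma\cos\theta+\sqrt{\gamma^2+\omega^2\sin^2\theta}}{\sin\theta}.$$

Then $U$ is real, $U(t,0)=e^{-\gamma t}V(t)$, and $e^{\gamma t}U$ decays rapidly together with its derivatives. Set

$$E_1=e^{2\gamma t}(U_t\sin\theta+U_s\cos\theta),\qquad E_2=e^{2\gamma t}(U_s\sin\theta-U_t\cos\theta).$$

The identity $(\lambda^2-\gamma^2-\omega^2)\sin\theta=2\gamma\lambda\cos\theta$ gives $\partial_tE_1+\partial_sE_2=0$. Let $G=g(U)$, $\zeta=U_t+\mathrm iU_s$ and $z=\zeta^*g'(U)\zeta$. By sectoriality,

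$$\langle G_t,E_1\rangle+\langle G_s,E_2\rangle=e^{2\gamma t}(\sin\theta\operatorname{Re}z-\cos\theta\operatorname{Im}z)\ge0.$$

We integrate by parts over $s>0$. There are no terms at infinity, because $g$ is Lipschitz continuous and $g(0)=0$. This gives

$$\int_R\big\langle\Gamma(t),\,e^{\gamma t}(U_t\cos\theta-U_s\sin\theta)(t,0)\big\rangle\,dt\ge0.$$

The second factor has Fourier transform $(\chi-\gamma^2-\omega^2)\mathcal FV$. Monotonicity also gives

$$\int_R\langle\Gamma'-\gamma\Gamma,V'-\gamma V\rangle\,dt=\int_Re^{2\gamma t}\langle G_t,U_t\rangle(t,0)\,dt\ge0,$$

and this form has symbol $\gamma^2+\omega^2$. Adding the two inequalities proves (2.2).

Now define $V$ by $\mathcal FV=\hat\xi/(Z\chi)$. Since $|\chi|\ge\gamma^2+\omega^2$, we have $V\in H^1$. The $2\pi$-periodization of $\mathcal FV$ is $\hat\xi$, so $V(k)=\xi_k$ and $\Gamma(k)=\Gamma_k$. As $\Gamma\in H^1$, the periodization of $\mathcal F\Gamma$ converges in $L^2(-\pi,\pi)$ to $\hat\Gamma$. Thus (2.2) becomes (2.1). Q.E.D.

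From now on $1/\gamma$ is a positive integer, and

$$\eta=\frac1{e^{16}-1},\qquad N=\frac8\gamma,\qquad t_k=\eta(e^{2\gamma k}-1),\qquad h_k=t_k-t_{k-1}.$$

Note that $\sum_{k=1}^Nh_k=1$ and $\sum_{k\le0}h_k=\eta$.

**Lemma 2.2.** There are real, absolutely summable sequences $(a_j)_{j\ge0}$ and $(b_j)_{j\ge0}$, depending only on $\theta$ and $\gamma$, with the following properties.

(a) Each has sum $1$, and $a_0,b_0>0$. For an absolute constant $C_1\ge1$,

$$C_1^{-1}\gamma^{\alpha(\theta)}\le h_ka_0b_0/\eta\le C_1\gamma^{\alpha(\theta)},\qquad1\le k\le N.\tag{2.3}$$

(b) Given a mapping $g$ and points $v_0,\dots,v_N$, put $v_k=v_0$ for $k<0$ and $x_k=\sum_{j\ge0}b_jv_{k-j}$. Define the *filtered mappings*

$$F_k(v)=a_0\,g\Big(b_0v+\sum_{j\ge1}b_jv_{k-j}\Big)+\sum_{j\ge1}a_jg(x_{k-j}).\tag{2.4}$$

If $g$ is $\theta$-sectorial, then for every $y\in R^n$,

$$\sum_{k=1}^Nh_k\langle F_k(v_k)-g(y),v_k-y\rangle\ge-\eta\langle g(v_0)-g(y),v_0-y\rangle.\tag{2.5}$$

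**Proof.** Write $\log Z=\sum_{k\in\mathbb Z}c_ke^{-\mathrm ik\omega}$. The $c_k$ are real and absolutely summable. Define the sequences by

$$\mathsf a(z)=\sum_{j\ge0}a_je^{\gamma j}z^j=a_0\exp\Big(-\sum_{k\ge1}c_{-k}z^k\Big),\qquad
\mathsf b(z)=\sum_{j\ge0}b_je^{\gamma j}z^j=b_0\exp\Big(\sum_{k\ge1}c_kz^k\Big),$$

where $a_0,b_0>0$ are chosen so that $\mathsf a(e^{-\gamma})=\mathsf b(e^{-\gamma})=1$. Both series converge absolutely for $|z|\le1$. At $z=e^{-\mathrm i\omega}$, $Z$ is a constant positive multiple of $\mathsf b/\overline{\mathsf a}$.

(a) Let $\phi=-\arg Z=\sum_{k\ge1}(c_k-c_{-k})\sin k\omega$. Then

$$\log(a_0b_0)=-\sum_{k\ge1}(c_k-c_{-k})e^{-\gamma k}=-\frac2\pi\int_0^\pi\phi\,Q\,d\omega,\qquad Q(\omega)=\frac{\sin\omega}{2(\cosh\gamma-\cos\omega)}.$$

For $0\le\omega\le\pi$ put $\varrho=\omega+\gamma$, and let $\phi_0=\pi/2-\theta$. We have $\chi=\varrho e^{\mathrm i\phi_0}+O(\gamma+\varrho^2)$ and $|\chi|\ge\varrho/\sqrt2$. The terms of $Z$ with $l\ne0$ sum to $O(1)$. Hence $\varrho Z=e^{-\mathrm i\phi_0}+O(\gamma/\varrho+\varrho)$, with absolute constants. Since $|\phi|<\pi/2$, it follows that

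$$|\phi-\phi_0|\le C(\gamma/\varrho+\varrho).$$

Also $0\le Q\le C/\varrho$, so $\int_0^\pi|\phi-\phi_0|Q\,d\omega\le C$. As $\int_0^\pi Q\,d\omega=\log\coth(\gamma/2)$, we obtain

$$\log(a_0b_0)=(1-2\theta/\pi)\log\gamma+O(1).$$

Together with $2\gamma\le h_k/\eta\le2e^{16}\gamma$, this gives (2.3).

(b) Both sequences have sum $1$, so after translations we may assume that $y=0$ and $g(0)=0$. Put $v_k=0$ for $k>N$. Let $\hat v$ denote the transform of the square-summable sequence $(e^{\gamma k}v_k)$.

Apply Lemma 2.1 to $\xi_k=e^{\gamma k}x_k$, for which $\hat\xi=\mathsf b\hat v$. It gives $\int_{-\pi}^\pi(\mathsf a\hat\Gamma)^*\hat v\,d\omega\ge0$, that is,

$$\sum_{k\le N}e^{2\gamma k}\Big\langle\sum_{j\ge0}a_jg(x_{k-j}),v_k\Big\rangle\ge0.$$

The inner sum equals $F_k(v_k)$ for $k\ge1$ and $g(v_0)$ for $k\le0$. Since $h_k$ is proportional to $e^{2\gamma k}$, this is (2.5). Q.E.D.

The mapping $F_k$ depends only on $v_0,\dots,v_{k-1}$, and one value of it costs one new value of $g$. The infinite tails in (2.4) are constant, so only finitely many coefficients are needed.

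Our method is recursive. A *subproblem* is an operator

$$\tilde T(w)=tB(w)+\Lambda w+c+\sum_{i\in\mathcal I}\varphi_i(w),\qquad\varphi_i(w)=\sigma_i'f_i(\sigma_i''w+d_i),$$

where $t,\sigma_i',\sigma_i''>0$ and $\Lambda$ is a nonnegative multiple of the identity on each block. The components $i\in\mathcal I$ are *present*, and $\sigma_i=\sigma_i'\sigma_i''$ is the *size* of component $i$. Thus $W(\varphi_i)=\sigma_iW(f_i)$.

The procedure $\mathrm{Solve}(\tilde T,u)$ will return $(w,r)$ with

$$r\in\tilde T(w),\qquad\|r+w-u\|\le\tfrac14\|w-u\|.\tag{2.6}$$

Squaring shows that (2.6) implies

$$\|r\|^2\le2\langle r,u-w\rangle.\tag{2.7}$$

**Algorithm 2.1**

**Step 0.** Given $\delta\in(0,1]$, put $\epsilon=\delta/3$. Let $J$ be the least integer such that $\gamma=2^{-J}$ satisfies $128C_1^2\gamma^\epsilon\le1$. Keep one table of integers $j(i,m)$, $m\in\mathbb Z$, shared by all calls, with every entry initially $-1$. Compute $(w,r)=\mathrm{Solve}(2T/\mu,u)$ and output $(w,\mu r/2)$.

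The procedure $\mathrm{Solve}(\tilde T,u)$ consists of Steps 1–5.

**Step 1.** For each present component read the entry $j=j(i,\lfloor\log_2\sigma_i\rfloor)$. The component is *frozen* if $j=-1$. Otherwise it is *active*, with trial angle $j\pi/(2J)$. Let $\Phi$ be the sum of the frozen $\varphi_i$, and put

$$T_0=\tilde T-\Phi+\Phi(u),\qquad S(w)=T_0(w)+w-u.$$

If no component is active, solve $0\in S(w)$ by one projection step, set $s=0$, and go to Step 5.

**Step 2.** Compute $(w^0,r^0)=\mathrm{Solve}(T_0/16,u)$.

**Step 3.** For active $i$ put $g_i=\varphi_i+\frac12\nu_iP_i$, and let $B'=S-\sum_ig_i$. Set $v_0=z_0=w^0$. For $k=1,\dots,N$, let $F_{ik}$ be the filtered mapping (2.4) of $g_i$ for its trial angle, and compute

$$(v_k,r_k)=\mathrm{Solve}\Big(\frac{h_k}\eta\Big(B'+\sum_iF_{ik}\Big),\,z_{k-1}\Big),\qquad z_k=z_{k-1}-r_k.$$

Set $\bar w=\sum_{k=1}^Nh_kv_k$.

**Step 4.** Compute $(w,r')=\mathrm{Solve}(S/16,\bar w)$, and set $s=16r'$.

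**Step 5.** For each active $i$, test (2.5) with $g=g_i$ and $y=w$. For each frozen $i$, test

$$\|\varphi_i(w)-\varphi_i(u)\|\le\tfrac18\nu_i\|P_i(w-u)\|.\tag{2.8}$$

If all tests hold, return $w$ and $r=s-w+u+\Phi(w)-\Phi(u)$. Otherwise add $1$ to the entry read for each failing component, and go to Step 1.

By (1.3), $B'$ is strongly monotone with modulus $1/2$. All operators passed to Solve are subproblems, because the affine parts of the $F_{ik}$ can be absorbed in $\Lambda w+c$. Only the active components are present in them.

We first show that an accepted answer is correct, whether or not the trial angles are. We use the identity

$$2\langle z_k-z_{k-1},v_k-y\rangle=\|z_k-y\|^2-\|z_{k-1}-y\|^2+\|v_k-z_{k-1}\|^2-\|v_k-z_k\|^2.$$

It shows that, if $\|v_k-z_k\|\le\|v_k-z_{k-1}\|$ for all $k$, then

$$\sum_{k=1}^N\langle z_k-z_{k-1},v_k-y\rangle\ge-\tfrac12\|z_0-y\|^2.\tag{2.9}$$

**Lemma 2.3.** Every pair returned by Solve satisfies (2.6).

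**Proof.** We use induction on the order in which calls return. The inclusion $r\in\tilde T(w)$ follows from $s\in S(w)$. By (2.8), (1.3) and the Cauchy–Schwarz inequality, $\|\Phi(w)-\Phi(u)\|\le\frac18\|w-u\|$. It remains to prove that $\|s\|\le\frac18\|w-u\|$, and we may assume that some component is active.

Put $s^0=16r^0+w^0-u\in S(w^0)$. Since $s-\sum_ig_i(w)\in B'(w)$ and $B'$ is monotone,

$$\eta\langle r_k,v_k-w\rangle\ge h_k\langle s,v_k-w\rangle+h_k\sum_i\langle F_{ik}(v_k)-g_i(w),v_k-w\rangle.$$

The calls in Step 3 satisfy (2.6), so (2.9) applies. Summing over $k$ and using the tests (2.5), we get

$$\langle s,\bar w-w\rangle\le\eta\sum_i\langle g_i(w^0)-g_i(w),w^0-w\rangle+\tfrac\eta2\|w^0-w\|^2.$$

The strong monotonicity of $B'$ then gives

$$\langle s,\bar w-w\rangle\le\eta\langle s^0-s,w^0-w\rangle.\tag{2.10}$$

By (2.7) for the call in Step 4, the left side is at least $\|s\|^2/32$. The right side is at most $\eta\|s^0-s\|^2$, since $S$ is strongly monotone with modulus $1$. As $\sqrt{32\eta}<1/500$, we obtain $\|s\|\le\|s^0\|/499$.

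Let $d=\|w^0-u\|$. Step 2 gives $\|s^0-15(u-w^0)\|\le4d$. Hence $\|s\|\le19d/499\le d/16$. If $\|w-u\|<d/2$, then

$$\langle s^0-s,w^0-w\rangle\le15\langle u-w^0,w^0-w\rangle+5d\|w^0-w\|<-\tfrac{15}2d^2+\tfrac{15}2d^2=0,$$

which contradicts the monotonicity of $S$. Thus $\|s\|\le d/16\le\frac18\|w-u\|$. Q.E.D.

To count evaluations, we measure asymmetry at every scale. For a region $\Omega\ne\{0\}$ and $\rho>0$, put

$$\ell=\max_{z\in\Omega}|z|,\qquad\theta_\rho=\max_{z\in\Omega}|\arg(z+\rho)|,\qquad\mathcal N(\rho)=\exp\int_\rho^\ell\frac{dx}{\alpha(\theta_x)\,x}.$$

The angle $\theta_\rho$ is nonincreasing in $\rho$, and

$$t^{1/2}\le\mathcal N(\rho)/\mathcal N(t\rho)\le t\qquad(t\ge1).\tag{2.11}$$

The next lemma is an elementary form of a classical harmonic measure estimate.

**Lemma 2.4.** (a) For $0<\epsilon<1$, we have $\mathcal N(\mu)^{1-\epsilon}\le C_\epsilon K(\Omega,\mu)$, where $C_\epsilon$ depends only on $\epsilon$.

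(b) If $\Omega=\{z:|z|\le\ell,\ |\arg z|\le\theta\}$, then $K(\Omega,\mu)\ge\frac17(\ell/\mu)^{1/\alpha(\theta)}$.

**Proof.** Write $K=K(\Omega,\mu)\ge1$. Both claims are immediate if $\ell<e\mu$, so assume $\ell\ge e\mu$. Take $q$ as in Definition 2.1(c). Let $H(R)$ be the maximum over $|z|\le R$ of the subharmonic function $\log^+(|q(z)|/\mu)$, which vanishes on $\Omega$.

Cauchy's estimate and $q'(0)=1$ give $H(e\mu)\ge1$. Bernstein's inequality states that a polynomial of degree $K$ bounded by $1$ on $[-1,1]$ is bounded at $x\in\mathbb C$ by $\max_\pm|x\pm\sqrt{x^2-1}|^K$. Applied to a segment of length $\ell$ in $\Omega$ starting at $0$, it gives $H(\ell)\le K\log7\le2K$.

For $R\le\ell$, let $\vartheta(R)$ be the largest argument of a point of $\Omega$ with modulus at least $R$. The two radii of the disc $|z|\le R$ at angles $\pm\vartheta(R)$ lie in $\Omega$. They cut the disc into sectors of opening at most $\pi\alpha(\vartheta(R))$. Map each sector onto the unit half-disc by a power function. There the harmonic measure of the arc, at a point of modulus $x$, is at most $4x/\pi$. The maximum principle gives

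$$H(R/t)\le\tfrac4\pi\,t^{-1/\alpha(\vartheta(R))}H(R)\qquad(t\ge1).\tag{2.12}$$

Taking $R=\ell$ and $t=\ell/(e\mu)$ proves (b).

For (a), take $t=4^{1/\epsilon}$. If $x\ge tR$, then considering $|z|\ge R$ and $|z|<R$ separately shows that $\theta_x\le\max\{\vartheta(R),1/t\}$. Hence $1/\alpha(\theta_x)\le1/\alpha(\vartheta(R))+1/t$. Since $\frac4\pi t^{1/t}<2$, (2.12) yields

$$H(R/t)\le2\,\frac{\mathcal N(t^2R)}{\mathcal N(tR)}\,H(R).$$

Let $k$ be the largest integer with $\ell t^{-k}\ge e\mu$. Applying this inequality $k$ times from $R=\ell$, and then (2.11), we get

$$1\le\frac{2^{k+1}K}{\mathcal N(t^{2-k}\ell)}\le\frac{2^{k+1}et^3K}{\mathcal N(\mu)}.$$

Finally, $2^k\le(\ell/\mu)^{\epsilon/2}\le\mathcal N(\mu)^\epsilon$. Q.E.D.

**Theorem 2.1.** Suppose that every $f_i$ is monotone and Lipschitz continuous on $R^n$, that (1.3) holds, and that (1.2) has a solution. Then Algorithm 2.1 terminates with a pair satisfying (1.4). For every $i$, it evaluates $f_i$ at most

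$$C_\delta\,p\,\big(K(W(f_i),\mu)/\nu_i\big)^{1+\delta}$$

times. The number of projection steps is at most the total number of evaluations.

**Proof.** Call one pass through Steps 1–5 an *attempt*. Its *children* are the calls it makes in Steps 2–4. The initial call has depth $0$. Apart from the work of its children, an attempt evaluates each present component at least once and at most $N+2$ times, and makes at most one projection step. Some component is present in every attempt, so the last assertion holds.

*Repeated attempts.* By (2.3), passing to a child multiplies each size by a factor between $\gamma^2/C_1$ and $1/16$. In particular, the descendants of an attempt do not change the entries that it has read. Also, at most $C_\delta p(l+1)$ table entries can be read at depth $l$.

An entry never exceeds $J$, because (2.5) always holds for the angle $\pi/2$. Each repeated attempt follows an increase of an entry. Hence the whole run contains at most $C_\delta p(l+1)$ repeated attempts at depth $l$.

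*Accuracy of the table.* Fix $i$. If $f_i$ is constant, it stays frozen in the initial call and is evaluated at most $C_\delta p$ times. Otherwise define $\ell$, $\theta_\rho$ and $\mathcal N$ from $\Omega=W(f_i)$. To a call in which component $i$ has size $\sigma$, assign the scale $\rho=\nu_i/(4\sigma)$. Any call that reads the same entry has a size $\sigma'<2\sigma$.

A failure of (2.8) in such a call implies $2\sigma'\ell>\nu_i/8$. So component $i$ can be active only if $\rho<8\ell$.

In such a call, $g_i$ is sectorial with angle $\theta_{\nu_i/(2\sigma')}\le\theta_\rho$. By Lemma 2.2, a trial angle can fail only if it is smaller than $\theta_\rho$. The trial angle in use is therefore at most $\theta_\rho+\pi/(2J)$. Since $\gamma^{-1/J}=2$, (2.3) shows that each child in Step 3 has a scale

$$\rho'\ge\rho\,\gamma^{-\alpha(\theta_\rho)}/(2C_1).\tag{2.13}$$

*Counting.* Give each call and each attempt in which $i$ is present the weight $\psi=\mathcal N(\gamma^2\rho)^{1+\epsilon}$. By (2.11), the children in Steps 2 and 4 have weight at most $\psi/4$ each.

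On the interval from $\gamma^2\rho$ to $\gamma^{2-\alpha(\theta_\rho)}\rho$ we have $x\le\rho$, so $\alpha(\theta_x)\le\alpha(\theta_\rho)$. With (2.11) and (2.13), this gives

$$\mathcal N(\gamma^2\rho')\le2C_1\,\mathcal N(\gamma^{2-\alpha(\theta_\rho)}\rho)\le2C_1\gamma\,\mathcal N(\gamma^2\rho).$$

By the choice of $\gamma$, the children in Step 3 have total weight at most $(8/\gamma)(2C_1\gamma)^{1+\epsilon}\psi\le\psi/4$.

Let $\psi_0$ be the weight of the initial call, and let $\Sigma_l$ be the total weight of the attempts started at depth $l$. Each of them has weight at most $4^{-l}\psi_0$. Separating first attempts from repeated ones, we obtain

$$\Sigma_0\le C_\delta p\psi_0,\qquad\Sigma_l\le\tfrac34\Sigma_{l-1}+C_\delta p(l+1)4^{-l}\psi_0.$$

Hence $\sum_l\Sigma_l\le C_\delta p\psi_0$.

If $i$ is present at positive depth, it was active in the parent. Then $\gamma^2\rho\le8C_1\ell$, so $\psi\ge(8C_1)^{-2}$. Therefore $i$ is present in at most $C_\delta p(1+\psi_0)$ attempts. This holds for every $i$, so the algorithm terminates.

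The initial scale is $\nu_i\mu/8$. By (2.11) and Lemma 2.4(a),

$$\psi_0\le C_\delta(\mathcal N(\mu)/\nu_i)^{1+\epsilon}\le C_\delta(K_i/\nu_i)^{1+\delta},$$

since $(1+\epsilon)/(1-\epsilon)\le1+\delta$. This proves the bound on evaluations.

Finally, let $(w,r)$ be returned by the initial call and let $w^*$ solve (1.2). Then $\langle r,w-w^*\rangle\ge0$. By Lemma 2.3 and (2.7), $\|r\|^2\le2\langle r,u-w^*\rangle$. Thus $\|r\|\le2D$, and the output satisfies (1.4). Q.E.D.

The loss $\delta$ comes from the recursion in Step 3. If $f_i$ is known to be $L_i$-Lipschitz and $\theta_i$-sectorial, we can avoid that recursion by giving each component its own time grid. Write $\alpha_i=\alpha(\theta_i)$.

**Algorithm 2.2**

Run Algorithm 2.1 without the table and without the tests. In Step 1, freeze component $i$ exactly when $\sigma_iL_i\le\nu_i/8$. Replace Step 3 by the following step.

**Step 3′.** For each active $i$, take the largest $\gamma_i\in\{1,\frac12,\frac14,\dots\}$ with

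$$C_1\gamma_i^{\alpha_i}\sigma_iL_i\le\nu_i.\tag{2.14}$$

Component $i$ has its own grid $(t_k)$ on $[0,1]$, formed with $\gamma_i$. It also has its own points $v_k,z_k$, starting from $v_0=z_0=P_iw^0$, and its own filtered mappings $F_k$, formed from $\varphi_i$, $\theta_i$ and $\gamma_i$. We suppress the index $i$ on these objects.

Let $B'=S-\sum_i\varphi_i$. Moving forward in time, define $v(t)$ by

$$0\in B'(v(t))+\sum_ie_i(t),\qquad e_i(t)=F_k(z_{k-1})+\frac{\eta\nu_i}{h_k}\big(P_iv(t)-z_{k-1}\big)\quad\text{for }t_{k-1}\le t<t_k.$$

At time $t_k$, let $v_k$ be the mean of $P_iv$ over $[t_{k-1},t_k)$, and make the correction

$$z_k=v_k-\frac{h_k}{\eta\nu_i}\big(F_k(v_k)-F_k(z_{k-1})\big).$$

Set $\bar w=\int_0^1v(t)\,dt$.

The grids are nested. So $v$ is constant on each interval of the finest grid, and each of its values costs one projection step.

**Theorem 2.2.** In addition to the assumptions of Theorem 2.1, suppose that each $f_i$ is $L_i$-Lipschitz and $\theta_i$-sectorial, with $L_i$ and $\theta_i$ known. Then Algorithm 2.2 achieves (1.4) with at most $CN_i$ evaluations of each $f_i$ and at most $C\max_iN_i$ projection steps, where

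$$N_i=1+\Big(\frac{L_i}{\nu_i\mu}\Big)^{\pi/(2\pi-2\theta_i)}$$

and $C$ is absolute.

**Proof.** The freezing rule ensures (2.8). By the proof of Lemma 2.3, correctness follows once (2.10) is established.

Fix an active $i$. The mapping $F_k$ has Lipschitz constant $a_0b_0\sigma_iL_i$. So (2.3) and (2.14) give $\|v_k-z_k\|\le\|v_k-z_{k-1}\|$. The mean of $e_i$ over $[t_{k-1},t_k)$ is

$$F_k(v_k)+\frac{\eta\nu_i}{h_k}(z_k-z_{k-1}),$$

and $e_i(t)$ differs from this mean by $(\eta\nu_i/h_k)(P_iv(t)-v_k)$. Hence, with $y=P_iw$,

$$\int_{t_{k-1}}^{t_k}\langle e_i-\varphi_i(w),v-w\rangle\,dt\ge h_k\langle F_k(v_k)-\varphi_i(y),v_k-y\rangle+\eta\nu_i\langle z_k-z_{k-1},v_k-y\rangle.$$

Summing over $k$ and using (2.5) and (2.9), we get

$$\int_0^1\langle e_i-\varphi_i(w),v-w\rangle\,dt\ge-\eta\langle\varphi_i(w^0)-\varphi_i(w),w^0-w\rangle-\tfrac12\eta\nu_i\|P_i(w^0-w)\|^2.$$

The monotonicity of $B'$ gives

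$$\langle s,v(t)-w\rangle\le-\sum_i\langle e_i(t)-\varphi_i(w),v(t)-w\rangle.$$

We integrate this inequality, and use (1.3) and the strong monotonicity of $B'$. The result is (2.10). Then (1.4) follows as in Theorem 2.1.

There are at most $2^l$ calls at depth $l$, and in each of them the size is $\sigma_i=2\cdot16^{-l}/\mu$. An active component is evaluated at most $C/\gamma_i\le C(\sigma_iL_i/\nu_i)^{1/\alpha_i}$ times in such a call. Since $2\cdot16^{-1/\alpha_i}\le1/2$, these numbers sum to at most $CN_i$.

A call that freezes component $i$ evaluates it twice. Such a call is either the initial call or one of the two children of a call in which $i$ is active. This only changes the constant.

Each call makes either one projection step or $8\max_i\gamma_i^{-1}$ of them, and the same summation bounds their total. Q.E.D.

## 3. Lower Bounds and Applications

We now show that the counts are nearly optimal. The proof follows the resisting oracle technique of [5,21].

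**Theorem 3.1.** Let $\Omega$ be a region, let $\mu>0$, and let $n$ be sufficiently large. Consider (1.2) with $B=0$, $p=1$ and $u=0$. Suppose that a deterministic method accesses $f_1$ only through its values. Suppose also that it achieves (1.4) whenever $f_1$ is affine, has a normal matrix, has a zero, and satisfies $W(f_1)\subset\Omega$. Then on some such $f_1$ it makes at least $K(\Omega,\mu)-1$ evaluations.

**Proof.** Put $k=K(\Omega,\mu)-2$. Suppose that $k\ge0$ and that the method never makes more than $k$ evaluations.

Among the polynomials of degree at most $k+1$ with $q(0)=0$ and $q'(0)=1$, let $q_*$ minimize $\max_\Omega|q|$. This minimum exceeds $\mu$. By the characterization of best uniform approximations [22], there are finitely many points $z_j\in\Omega$ at which $|q_*|$ is maximal, and weights $\lambda_j>0$ with sum $1$, such that

$$\sum_j\lambda_j\overline{q_*(z_j)}\,z_j^l=0,\qquad2\le l\le k+1.$$

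By orthogonality, $\sum_j\lambda_j|q(z_j)|^2>\mu^2$ for every admissible $q$.

Let $M$ be the real $d\times d$ block diagonal matrix whose $j$th block is multiplication by $z_j$ on $\mathbb C=R^2$. It is normal, with spectrum in $\Omega$. Put $x^*=(\sqrt{\lambda_j})_j$, $c=Mx^*$, and $\mathcal K_l=\operatorname{span}\{c,Mc,\dots,M^{l-1}c\}$, with $\mathcal K_0=\{0\}$. For $x\in\mathcal K_k$ we have $c-Mx=q(M)x^*$ with an admissible $q$. Therefore

$$\|Mx-c\|>\mu\qquad\forall x\in\mathcal K_k.\tag{3.1}$$

The space $\mathcal K_{k+1}$ has dimension $k+1$. Otherwise $\mathcal K_k$ would be invariant under $M$. Since a normal matrix is injective on its range, we would have $c\in M\mathcal K_k$, contrary to (3.1). Choose orthonormal coordinates in which the first $l$ basis vectors span $\mathcal K_l$, for each $l\le k+1$.

Let $n\ge d+k+1$ and $f_1(w)=U(MU^\top w-c)$. The $n\times d$ matrix $U$ has orthonormal columns, which we choose during the run. After the $l$th query $w^l$, choose column $l$ orthogonal to $w^1,\dots,w^l$. At the end, choose all remaining columns orthogonal to all queries and to the output $w$.

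Then $U^\top w^l\in\mathcal K_{l-1}$, so the $l$th answer depends only on the first $l$ columns, and the construction is consistent. Also $U^\top w\in\mathcal K_k$, so $\|f_1(w)\|>\mu$ by (3.1).

The matrix $UMU^\top$ is normal, $W(f_1)\subset\Omega$, and $Ux^*$ is a zero of norm $1$. Thus $D\le1$, which contradicts (1.4). Q.E.D.

So the bound of Theorem 2.1 is optimal apart from $\delta$ and the factors involving $p$ and $\nu_i$. For a sector of radius $L_i$, the mapping just constructed is $L_i$-Lipschitz. By Lemma 2.4(b), each evaluation count in Theorem 2.2 is therefore optimal within a factor $C/\nu_i$, up to an additive constant.

We return to (1.1). The operator $B$ is the normal cone of $X\times Y$, and the coupling $(x,y)\mapsto(-A^\top y,Ax-b)$ is a component with angle $\pi/2$ and Lipschitz constant $\|A\|$.

**Corollary 3.1.** Suppose that (1.1) has a solution, that $X=X_1\times\dots\times X_m$, and that $f(x)=(f_1(x_1),\dots,f_m(x_m))$. Let each $f_j$ be $L_j$-Lipschitz and $\theta_j$-sectorial on the whole space of its block. If these constants and $\|A\|$ are known, then (1.4) can be achieved with at most

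$$C\big(1+(L_j/\mu)^{\pi/(2\pi-2\theta_j)}\big)$$

evaluations of each $f_j$ and at most $C(1+\|A\|/\mu)$ products with $A$ and $A^\top$. The constant $C$ is absolute, and in particular does not depend on $m$.

**Proof.** Each block belongs to at most two components, so Theorem 2.2 applies with all weights equal to $1/2$. Q.E.D.

In high dimension, all these orders are optimal for deterministic methods. For the evaluations this follows from Theorem 3.1 and Lemma 2.4(b), with $A=0$ and $b=0$. For the products, take $f=0$ and let $X,Y$ be whole spaces. Then (1.4) requires $\|Ax-b\|\le\mu D$, which takes order $\|A\|/\mu$ products in the worst case [5].

As an example with overlapping components, consider the test mapping $f(x)=Mx+\rho\arctan(x-2)+q$ of [2], with $M+M^\top\succeq0$ and $\rho\ge0$. We treat its affine and nonlinear terms as separate components. Algorithm 2.2 evaluates the nonlinear term $O(1+\sqrt{\rho/\mu})$ times, however large or asymmetric $M$ and $A$ may be. Algorithm 2.1 attains this count up to the power $1+\delta$ without being told that the term is a gradient. At the same time, it adapts the number of products with $M$ to the numerical range of $M$.

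Both algorithms can be restarted. Suppose that $\lambda\operatorname{dist}(w,T^{-1}(0))\le\|r\|$ whenever $r\in T(w)$, for some $\lambda>0$, as holds under strong monotonicity. Then each run with $\mu=\lambda/2$ halves the distance to the solution set, so the restarted methods converge linearly with the same separate counts per run.

## 4. Conclusion

For a fixed number of monotone, Lipschitz continuous components, each component needs nearly the same number of evaluations as the hardest single linear equation whose numerical range lies in the same region. Nonlinearity, constraints, the other components, and ignorance of that region together cost only an arbitrarily small power. For known sectors and Lipschitz constants, they cost only a constant factor.

The constants in our proofs are large, and we have not tested the algorithms numerically. The lower bound concerns deterministic methods in high dimension. We do not know whether the loss $\delta$ can be removed for arbitrary regions, or what the best dependence on the number of overlapping components is.
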